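\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assA}{Assumption (A)}
\newtheorem*{assI}{Assumption (I)}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
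\newcommand{\Rref}{\mathcal{R}_{\mathrm{ref}}}

\begin{document}

\begin{center}
{\Large\textbf{Mean Field Games with Reflection in a Convex Domain:\\[3pt]
A Short Proof of Existence by Penalization}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the theorem of Laayoun and Missaoui on Mean Field Games (MFGs) reflected in a convex domain. The dynamics are Lipschitz and may be degenerate, the control set is compact, and the initial law has a moment of order greater than two. We show that relaxed equilibria of the penalized games are tight and that every limit point is a relaxed equilibrium of the reflected game. Tightness in the uniform topology comes from one pathwise inequality. Neither martingale measures nor any result on reflected SDEs is used. The costs, truncated in the initial state, converge along convergent subsequences, and this truncation defines optimality when the boundary cost is not integrable. It can be removed if, for instance, the initial law has a third moment or the boundary cost coefficient is bounded. The original statement has neither subsequences nor such a condition, and we show by examples that both are needed.
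\end{abstract}

\section{Introduction}

A Mean Field Game describes the equilibrium of a large population of identical agents, each of whom reacts only to the distribution of the others. The theory goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. We consider agents whose state is kept in the closure of a convex open set $D\subset\R^d$ by normal reflection, at a cost. The problem reads:
\begin{equation}\label{game}
\left\{
\begin{aligned}
&\text{(1) given a flow }(\mu_t)_{t\le T},\text{ minimize over the controls }\alpha\\
&\qquad \E\Big(\int_0^T f(t,X_t,\mu_t,\alpha_t)\,\dd t+\int_0^T\langle h(t,X_t,\mu_t),\dd K_t\rangle+g(X_T,\mu_T)\Big),\\
&\quad\text{where }\ \dd X_t+\dd K_t=b(t,X_t,\mu_t,\alpha_t)\,\dd t+\sigma(t,X_t,\mu_t,\alpha_t)\,\dd B_t,\quad X_0\sim\lambda,\\
&\quad X\text{ stays in }\bar D,\text{ and }\dd K_t\text{ points along an outward normal at }X_t\in\partial D;\\
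&\text{(2) find a flow for which an optimal state satisfies }\mathrm{Law}(X_t)=\mu_t\text{ for all }t.
\end{aligned}
\right.
\end{equation}

Without reflection, equilibria have been obtained from partial differential equations \cite{LL}, from forward--backward SDEs \cite{CD}, and from relaxed controls and martingale problems \cite{Lacker}. We work in the last framework. For games with reflection in other settings, see \cite{BBC,BWY,JLM,LYZ}.

The $n$-th penalized game is \eqref{game} with the reflection conditions replaced by
\begin{equation}\label{pen}
K_t=n\int_0^t\big(X_s-\pi(X_s)\big)\,\dd s,\qquad t\le T,
\end{equation}
where $\pi$ is the projection onto $\bar D$. This approximation of reflected diffusions is due to Lions, Menaldi and Sznitman \cite{LMS} and Menaldi \cite{Menaldi}; see C\'epa \cite{Cepa} for the deterministic theory. Without control or interaction, tightness of $(X,K)$ in the uniform topology is known. S\l omi\'nski \cite[Theorem 2.1]{Slo} obtains it from a sharp estimate of the distance to $\bar D$ and the stability theory of the Skorokhod problem. Bahlali, Maticiuc and Z\u{a}linescu \cite{BMZ} go through Jakubowski's $S$-topology and a limit theorem of \L aukajtys and S\l omi\'nski \cite{LS}.

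Laayoun and Missaoui \cite[Theorem 2.2]{LM} construct a relaxed solution of \eqref{game} as a limit of solutions of the penalized games, which exist by Lacker's theorem \cite{Lacker}. Their argument follows the second route. It also uses distribution-valued martingale measures, Mitoma's tightness criterion, a limit theorem for integrals against martingale measures, the condition (UT), and well-posedness of the reflected SDE.

Here we prove their theorem without these tools. We keep their starting point, Lacker's theorem, and their plan: compactness, admissibility, optimality. The main simplification is the inequality
\begin{equation}\label{key}
w_K(\delta)^2\le 8\,|K|_T\Big(w_{X+K}(2\delta)+\frac{|K|_T}{n\delta}\Big),
\end{equation}
in which $w$ is the modulus of continuity and $|K|_T$ the total variation. It holds for every path that starts in $\bar D$ and satisfies \eqref{pen}, and its proof is a short variant of Tanaka's computation for the Skorokhod problem \cite[Lemma 2.2]{Tanaka}. Since the dynamics of $X+K$ contain no penalty, \eqref{key} gives tightness directly in the uniform topology. We then pass to the limit in the martingale problem, where all integrals are pathwise. Besides Lacker's theorem and textbook probability, we quote only a norm inequality of Araki and Yamagami \cite{AY}.

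The statement in \cite{LM} is false if read literally, and we prove it with two corrections. First, convergence holds along subsequences and towards some equilibrium, not towards an arbitrary one. Second, the assumptions of \cite{LM} ensure neither that the expected boundary cost exists nor that the costs converge. Under exactly those assumptions we prove existence, convergence of the flows, and convergence of the costs truncated in the initial state. The limit is optimal for every truncated cost, hence also for the usual cost whenever that is defined. The untruncated costs converge under an additional moment condition whose exponent is sharp. The later results of \cite{LM}, on Markovian and strict controls, are not considered.

Section~\ref{sec2} contains the setting and the theorem, Section~\ref{sec3} the proof, and Section~\ref{sec4} the examples that force the two corrections.

\section{Assumptions and Main Result}\label{sec2}

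Let $\cC^d=C([0,T];\R^d)$, with the uniform norm. For $x\in\cC^d$ put $\|x\|_t=\sup_{s\le t}|x_s|$ and $w_x(\delta)=\sup_{|t-s|\le\delta}|x_t-x_s|$, and let $|x|_t$ be the total variation on $[0,t]$. Matrices carry the Hilbert--Schmidt norm, and $\rho(x)=|x-\pi(x)|$ is the distance from $x\in\R^d$ to $\bar D$.

We write $\cP(E)$ for the probability measures on $E$ and $\cP_p(E)$ for those with a finite $p$-th moment. The first space has the weak topology, and $\cP_2(E)$ has the Wasserstein distance $W_2$. For $\nu\in\cP_2(\R^d)$ let $m_2(\nu)=(\int|z|^2\nu(\dd z))^{1/2}$. A measure $\mu\in\cP_2(\cC^d)$ has a $W_2$-continuous flow of marginals $(\mu_t)$, and we set $[\mu]=\sup_t m_2(\mu_t)$. Note that $W_2(\mu_t,\mu'_t)\le W_2(\mu,\mu')$.

The data $b,\sigma,f$ are functions of $(t,x,\nu,u)\in[0,T]\times\R^d\times\cP_2(\R^d)\times U$ with values in $\R^d$, $\R^{d\times m}$ and $\R$, while $h(t,x,\nu)\in\R^d$ and $g(x,\nu)\in\R$. The following hypotheses are those of \cite{LM} and are in force throughout.

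\begin{assA}\leavevmode
\begin{description}
\item[(A.1)] $b,\sigma,f,g$ are measurable in $t$ and continuous in the remaining variables.
\item[(A.2)] $h$ is jointly continuous.
\item[(A.3)] $b,\sigma$ are Lipschitz in $(x,\nu)$, uniformly in $(t,u)$, and $|b|+|\sigma|\le C(1+|x|+m_2(\nu))$.
\item[(A.4)] $|f|+|g|\le C(1+|x|^2+m_2(\nu)^2)$ and $|h|\le C(1+|x|+m_2(\nu))$.
\item[(A.5)] $\lambda\in\cP_{q'}(\bar D)$ for some $q'>2$.
\item[(A.6)] $U$ is a nonempty compact subset of a Euclidean space.
\item[(A.7)] $D$ is open and convex, and $0\in D$.
\end{description}
\end{assA}

Let $\cU$ be the set of measures on $[0,T]\times U$ whose first marginal is Lebesgue measure. It is compact and metrizable for weak convergence. The canonical space is the Polish space
\[
\Omega=\cC^d\times\cU\times\cC^d,
\]
with coordinates $(X,Q,K)$. The $\sigma$-field $\cF_t$ is generated by their restrictions to $[0,t]$. We write $Q(\dd t,\dd u)=Q_t(\dd u)\,\dd t$ with $(Q_t)$ predictable \cite[Lemma 3.2]{Lacker}.

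For $\phi\in C_b^2(\R^d)$ let $\mathcal L\phi=\langle b,\nabla\phi\rangle+\frac12\operatorname{Tr}(\sigma\sigma^\top\nabla^2\phi)$. For $\mu\in\cP_2(\cC^d)$ define, on $\{|K|_T<\infty\}$,
\begin{align*}
\cM^{\mu,\phi}_t&=\phi(X_t)-\int_0^t\!\!\int_U\mathcal L\phi(s,X_s,\mu_s,u)\,Q(\dd s,\dd u)+\int_0^t\langle\nabla\phi(X_s),\dd K_s\rangle,\\
\Gamma^\mu&=\int_0^T\!\!\int_U f(t,X_t,\mu_t,u)\,Q(\dd t,\dd u)+\int_0^T\langle h(t,X_t,\mu_t),\dd K_t\rangle+g(X_T,\mu_T).
\end{align*}

\subsection{The Relaxed MFG with Penalized Dynamics}

\begin{definition}\label{defpen}
For $n\ge1$ and $\mu\in\cP_2(\cC^d)$, the set $\cR_n(\mu)$ consists of the laws $P\in\cP(\Omega)$ such that
\begin{description}
\item[i)] $P\circ X_0^{-1}=\lambda$, and almost surely $K_0=0$ and $|K|_T<\infty$;
\item[ii)] $\cM^{\mu,\phi}$ is a martingale for every $\phi\in C_b^2(\R^d)$;
\item[iii)] \eqref{pen} holds almost surely.
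\end{description}
The cost is $J^n(\mu,P)=\E^P\Gamma^\mu$. A \emph{relaxed solution of the $n$-th penalized game} is a law $P\in\cP_2(\Omega)$ which, for $\mu=P\circ X^{-1}$, belongs to $\cR_n(\mu)$ and minimizes $J^n(\mu,\cdot)$ there.
\end{definition}

Under iii) we have $|\Gamma^\mu|\le C_{n,\mu}(1+\|X\|_T^2)$, so $J^n$ is finite by Lemma~\ref{moments} below. We use the following case ($p=p_\sigma=2$, $p'=q'$, compact control set) of \cite[Theorem 3.6]{Lacker}.

\begin{theorem}[Lacker]\label{lacker}
If $(b,\sigma,f,g,\lambda,U)$ satisfy (A.1) and (A.3)--(A.6), then the unconstrained game, in which iii) is replaced by $K=0$, has a relaxed solution.
\end{theorem}

The map $x\mapsto x-\pi(x)$ is Lipschitz and vanishes at $0$. Hence Theorem~\ref{lacker} applies to the drift $b-n(x-\pi(x))$ and the running cost $f+n\langle h,x-\pi(x)\rangle$. Defining $K$ by \eqref{pen}, we obtain a relaxed solution of the $n$-th penalized game for every $n$.

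\subsection{The Relaxed MFG with Reflected Dynamics}

\begin{definition}\label{defref}
For $\mu\in\cP_2(\cC^d)$, the set $\Rref(\mu)$ consists of the laws $P\in\cP(\Omega)$ satisfying i), ii) and
\begin{description}
\item[iii$'$)] almost surely, $X$ takes its values in $\bar D$, and the unit vector $\eta_t=\dd K_t/\dd|K|_t$ satisfies
\begin{equation}\label{normal}
\langle X_t-z,\eta_t\rangle\ge0\quad\text{for all }z\in\bar D,\qquad\text{for }\dd|K|\text{-a.e. }t.
\end{equation}
\end{description}
\end{definition}

For $X_t\in\bar D$, \eqref{normal} says exactly that $X_t\in\partial D$ and that $\eta_t$ is an outward normal there. (The normal is called inward in \cite{LM}, but the signs in \eqref{game} and \eqref{pen}, which are the ones used there, make it outward.)

The variable $\Gamma^\mu$ may have no expectation under $P\in\Rref(\mu)$; see Example~\ref{ex3}. Call $\chi:\R^d\to[0,1]$ a \emph{cutoff} if it is continuous with compact support, let $\chi_R(x)=\min\{1,(R-|x|)^+\}$, and put
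\[
J_\chi(\mu,P)=\E^P\big[\chi(X_0)\Gamma^\mu\big],\qquad J(\mu,P)=\liminf_{R\to\infty}J_{\chi_R}(\mu,P).
\]
By Lemma~\ref{moments}, $J_\chi$ is finite for every cutoff. By monotone convergence, $J(\mu,P)$ equals the usual cost $\E^P\Gamma^\mu$ whenever the latter exists in $[-\infty,\infty]$.

\begin{definition}
A \emph{relaxed solution of the reflected game} is a law $P\in\cP_2(\Omega)$ which, for $\mu=P\circ X^{-1}$, belongs to $\Rref(\mu)$ and minimizes $J(\mu,\cdot)$ there.
\end{definition}

The next condition is needed only for the convergence of the untruncated costs. It follows from (A) if $q'\ge3$, if $D$ is bounded, or if $h$ is bounded.

\begin{assI}
For some $\gamma\in[0,1]$, we have $|h(t,x,\nu)|\le C(1+|x|^\gamma+m_2(\nu))$ and $\lambda\in\cP_{2+\gamma}(\bar D)$.
\end{assI}

\begin{theorem}\label{main}
Under Assumption (A), the reflected game has a relaxed solution.

More precisely, for each $n$ let $P^n$ be any relaxed solution of the $n$-th penalized game, and let $\mu^n=P^n\circ X^{-1}$. Then $(P^n)$ is tight, and each limit point $P$ is a relaxed solution of the reflected game. With $\mu=P\circ X^{-1}$, it minimizes $J_\chi(\mu,\cdot)$ over $\Rref(\mu)$ for every cutoff $\chi$. Along any subsequence converging to $P$:
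\begin{description}
\item[1)] $\mu^n\to\mu$ in $\cP_2(\cC^d)$;
\item[2)] $J_\chi(\mu^n,P^n)\to J_\chi(\mu,P)$ for every cutoff $\chi$. If (I) holds, then also $J^n(\mu^n,P^n)\to J(\mu,P)$, and the limit is finite.
\end{description}
\end{theorem}

\begin{remark}
Suppose that all solutions of the reflected game have the same state law $\mu$. Then they have the same cost, namely $\min J(\mu,\cdot)$. In that case 1) holds along the whole sequence, and under (I) so does $J^n(\mu^n,P^n)\to J(\mu,P)$, for every solution $P$.
\end{remark}

\section{Proof of Theorem \ref{main}}\label{sec3}

We first write both martingale problems as one Brownian SDE. For $\kappa\in\cP(U)$ set
\[
\bar b(t,x,\nu,\kappa)=\int_Ub(t,x,\nu,u)\,\kappa(\dd u),\qquad
\bar\sigma(t,x,\nu,\kappa)=\Big(\int_U\sigma\sigma^\top(t,x,\nu,u)\,\kappa(\dd u)\Big)^{1/2}.
\]
Square roots of this kind are classical in relaxed control \cite{ENJ}; see \cite{Kotlov} for a recent variant.

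\begin{proposition}\label{rep}
The Borel maps $\bar b,\bar\sigma$ satisfy (A.3), with $\kappa$ in place of $u$. If $P$ satisfies i), and ii) for all $\phi\in C_c^\infty(\R^d)$, then an extension of $(\Omega,(\cF_t),P)$ carries a $d$-dimensional Brownian motion $B$ such that
\begin{equation}\label{sde}
Y_t:=X_t+K_t=X_0+\int_0^t\bar b(s,X_s,\mu_s,Q_s)\,\dd s+\int_0^t\bar\sigma(s,X_s,\mu_s,Q_s)\,\dd B_s .
\end{equation}
\end{proposition}

\begin{proof}
In the first assertion, only the Lipschitz property of $\bar\sigma$ needs an argument. By \cite[Theorem~1]{AY}, bounded operators $S,S'$ on a Hilbert space satisfy
\[
\big\|(S^*S)^{1/2}-(S'^*S')^{1/2}\big\|_{\mathrm{HS}}\le\sqrt2\,\|S-S'\|_{\mathrm{HS}} .
\]
Passing to a direct sum extends this to operators between two Hilbert spaces. Apply it to the maps $v\mapsto\sigma(t,x,\nu,\cdot)^\top v$ and $v\mapsto\sigma(t,x',\nu',\cdot)^\top v$ from $\R^d$ to $L^2(\kappa;\R^m)$. This gives
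\[
|\bar\sigma(t,x,\nu,\kappa)-\bar\sigma(t,x',\nu',\kappa)|^2\le2\int_U|\sigma(t,x,\nu,u)-\sigma(t,x',\nu',u)|^2\,\kappa(\dd u).
\]

The second assertion is the usual passage from a martingale problem to an SDE, as in \cite[Proposition 5.4.6]{KS}. Test functions equal to $x_i$ and $x_ix_j$ on large balls show that $Y-X_0-\int_0^\cdot\bar b\,\dd s$ is a continuous local martingale with bracket $\int_0^\cdot\bar\sigma\bar\sigma^\top\dd s$. On an extension, any such local martingale has the form $\int_0^\cdot\bar\sigma\,\dd B$.
\end{proof}

Convexity gives $\langle x-z,x-\pi(x)\rangle\ge0$ for $x\in\R^d$ and $z\in\bar D$. Thus \emph{\eqref{normal} holds for penalized paths as well as reflected ones.}

\paragraph*{Outline of the Proof.}
In Subsection~\ref{compact}, \eqref{normal} yields a moment bound and the inequality \eqref{key}, and these give tightness. In Subsection~\ref{limit} we show that limits of penalized laws are reflected laws, and that every reflected law is such a limit. Optimality then passes to the limit. Throughout, $n$ may run through any infinite set of positive integers.

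\subsection{Relative Compactness of the Penalized Laws}\label{compact}

Put
\[
\xi=1+|X_0|,\qquad V_t=1+\|X\|_t^2+|K|_t,\qquad V=V_T .
\]
We use the standard interior ball estimate for $|K|$, as in \cite{Cepa,LM}. We apply it conditionally on $X_0$, so that it requires no higher moments of $\lambda$.

\begin{lemma}\label{moments}
Let $P$ belong to $\cR_n(\mu)$ or to $\Rref(\mu)$. Then
\begin{equation}\label{mom}
\E^P[V^2\mid X_0]\le C\xi^4,\qquad \E^P\big[|Y_t-Y_s|^4\mid X_0\big]\le C\xi^4|t-s|^2,
\end{equation}
where $C$ depends only on the data and on an upper bound for $[\mu]$, and not on $n$. If $\mu=P\circ X^{-1}$, then $[\mu]$ is bounded in terms of the data alone.
\end{lemma}

\begin{proof}
Choose $r_0>0$ such that $D$ contains the closed ball of radius $r_0$ about $0$. Taking $z=r_0\eta_t$ in \eqref{normal} gives $\langle X_t,\dd K_t\rangle\ge r_0\,\dd|K|_t$. By It\^o's formula,
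\begin{equation}\label{ito}
|X_t|^2+2r_0|K|_t\le|X_0|^2+C_0\int_0^t\big(1+|X_s|^2+m_2(\mu_s)^2\big)\,\dd s+N_t,
\end{equation}
where $C_0$ depends only on the data and $N=2\int_0^\cdot\langle X,\bar\sigma\,\dd B\rangle$. Note that $\dd\langle N\rangle_t\le CV_t^2\,\dd t$. Let $\tau_j=\inf\{t:V_t\ge j\xi^2\}$. Taking suprema in \eqref{ito}, squaring, and using Doob's inequality, we get
\[
\E^P[V_{t\wedge\tau_j}^2\mid X_0]\le C\xi^4+C\int_0^t\E^P[V_{s\wedge\tau_j}^2\mid X_0]\,\dd s .
\]
Gronwall's lemma and $j\to\infty$ give the first bound in \eqref{mom}. The second follows from \eqref{sde} and the Burkholder--Davis--Gundy inequality, because $|\bar b|^4+|\bar\sigma|^4\le CV^2$.

In particular $\E^P\langle N\rangle_T^{1/2}\le C\,\E^PV\le C\,\E^P\xi^2<\infty$, so $N$ is a martingale. If $\mu=P\circ X^{-1}$, taking expectations in \eqref{ito} gives
\[
m_2(\mu_t)^2\le m_2(\lambda)^2+C_0\int_0^t\big(1+2m_2(\mu_s)^2\big)\,\dd s,
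\]
and Gronwall's lemma bounds $[\mu]$.
\end{proof}

\begin{remark}\label{converse}
The proof used only i), \eqref{sde} and \eqref{normal}. These conditions therefore make $\|X\|_T$ square integrable, and hence also $\|Y\|_T$ and $\|K\|_T$. So all admissible laws lie in $\cP_2(\Omega)$. The same conditions imply ii), since $\cM^{\mu,\phi}=\phi(X_0)+\int_0^\cdot\langle\nabla\phi(X),\bar\sigma\,\dd B\rangle$ is then a true martingale. In particular, the test functions $C_c^\infty$ used in \cite{Lacker} define the same admissible laws.
\end{remark}

For $0<\theta<2$ and $\ell>0$, \eqref{mom} gives $\E^P[V^\theta\mathbf 1_{\{V>\ell\}}\mid X_0]\le C\min\{\xi^{2\theta},\ell^{\theta-2}\xi^4\}$. The law of $X_0$ is always $\lambda$. By dominated convergence, for any Borel $\chi:\R^d\to[0,1]$,
\begin{equation}\label{ui}
\int\chi(x)|x|^{2\theta}\lambda(\dd x)<\infty\quad\Longrightarrow\quad\chi(X_0)V^\theta\text{ is uniformly integrable}
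\end{equation}
over any family of admissible laws for which $[\mu]$ is bounded. This applies in particular to $V$ itself.

\begin{lemma}\label{path}
Let $X\in\cC^d$ with $X_0\in\bar D$, and define $K$ by \eqref{pen}. Then \eqref{key} holds for every $\delta>0$.
\end{lemma}

\begin{proof}
Let $Y=X+K$. For $s\le r$ write
\[
K_r-K_s=(Y_r-Y_s)+\big(X_s-\pi(X_s)\big)-\big(X_r-\pi(X_s)\big).
\]
By \eqref{normal}, $\langle X_r-\pi(X_s),\dd K_r\rangle\ge0$. Hence, for $s\le t$,
\begin{equation}\label{tanaka}
|K_t-K_s|^2=2\int_s^t\langle K_r-K_s,\dd K_r\rangle\le2\,|K|_T\big(w_Y(t-s)+\rho(X_s)\big).
\end{equation}
Now let $t\le t'\le t+\delta$. There is a time $s\in[(t-\delta)^+,t]$ with $\rho(X_s)\le|K|_T/(n\delta)$. Indeed, $s=0$ will do if $t\le\delta$, and otherwise $n\int_{t-\delta}^t\rho(X_r)\,\dd r\le|K|_T$. Apply \eqref{tanaka} to both terms on the right of $|K_{t'}-K_t|\le|K_{t'}-K_s|+|K_t-K_s|$.
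\end{proof}

\begin{lemma}\label{tight}
If $P^n\in\cR_n(\mu^n)$ and $\sup_n[\mu^n]<\infty$, then $(P^n)$ is tight on $\Omega$, and $\E^{P^n}\|\rho(X)\|_T^2\to0$.
\end{lemma}

\begin{proof}
By \eqref{mom} and Kolmogorov's criterion, the laws of $Y/\xi$ under $P^n$ are tight in $\cC^d$. Since the law of $\xi$ is fixed, the laws of $Y$ are tight too. Also $\sup_n\E^{P^n}|K|_T<\infty$. Thus \eqref{key} gives
\[
\lim_{\delta\to0}\limsup_{n\to\infty}P^n\big(w_K(\delta)>\varepsilon\big)=0\qquad\text{for all }\varepsilon>0 .
\]
As $K_0=0$, this is the tightness criterion in $\cC^d$ \cite[Theorem 7.3]{Bill}. Since $X=Y-K$ and $\cU$ is compact, $(P^n)$ is tight.

Next, $\E^{P^n}\int_0^T\rho(X_t)\,\dd t=\E^{P^n}|K|_T/n\to0$. Paths are continuous, so $\|\rho(X)\|_T=0$ almost surely under every limit point. Hence $\|\rho(X)\|_T\to0$ in law. Finally $\|\rho(X)\|_T^2\le V$, which is uniformly integrable.
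\end{proof}

\subsection{Admissibility and Optimality of the Limit Points}\label{limit}

\noindent\textbf{Step 1: Admissibility}

\begin{lemma}\label{closed}
Let $\mu^n\to\mu$ in $\cP_2(\cC^d)$, let $P^n\in\cR_n(\mu^n)$, and suppose that $P^n\to P$ weakly. Then $P\in\Rref(\mu)$, and $J_\chi(\mu^n,P^n)\to J_\chi(\mu,P)$ for every cutoff $\chi$. Under (I), $\Gamma^\mu$ is $P$-integrable and the convergence also holds for $\chi\equiv1$.
\end{lemma}

\begin{proof}
It suffices to argue along a further subsequence of an arbitrary subsequence. The laws of $(X,Q,K,|K|_T)$ under $P^n$ are tight on $\Omega\times\R$. By Skorokhod's representation theorem, we may thus take $\omega^n=(X^n,Q^n,K^n)$ with law $P^n$ and $\omega=(X,Q,K)$ with law $P$ such that, almost surely,
\[
\omega^n\to\omega\qquad\text{and}\qquad L:=\sup_n|K^n|_T<\infty .
\]
Then $|K|_T\le L$, and i) follows. We claim that almost surely, for all $t$,
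\begin{align}
\int_0^t\langle\psi(s,X^n_s,\mu^n_s),\dd K^n_s\rangle&\to\int_0^t\langle\psi(s,X_s,\mu_s),\dd K_s\rangle,\label{cK}\\
\int_0^t\!\!\int_UF(s,X^n_s,\mu^n_s,u)\,Q^n(\dd s,\dd u)&\to\int_0^t\!\!\int_UF(s,X_s,\mu_s,u)\,Q(\dd s,\dd u),\label{cQ}
\end{align}
whenever $\psi$ is continuous and $F$ is $f$ or $\mathcal L\phi$.

In \eqref{cK} the integrands converge uniformly to a continuous function, and the total variations are at most $L$. Up to an arbitrarily small error, we may therefore replace the integrands by one step function. For a step function the claim follows from $K^n\to K$.

In \eqref{cQ}, compactness of $U$ and dominated convergence show that the integrands converge in $L^1([0,T];C(U))$. Every element of $\cU$ acts on this space with norm at most one, and $C([0,T]\times U)$ is dense in it. We may therefore replace the integrands, multiplied by $\mathbf 1_{[0,t]}$, by one continuous function. The claim then follows from $Q^n\to Q$.

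By Lemma~\ref{tight}, $X$ stays in $\bar D$. For $z\in\bar D$, \eqref{cK} shows that $t\mapsto\int_0^t\langle X_s-z,\dd K_s\rangle$ is a limit of nondecreasing functions, so it is nondecreasing. Letting $z$ run through a countable dense subset of $\bar D$ gives \eqref{normal}. This proves iii$'$).

By \eqref{cK} and \eqref{cQ}, $\cM_t^{\mu^n,\phi}(\omega^n)\to\cM_t^{\mu,\phi}(\omega)$ almost surely. The convergence holds in $L^1$ as well, because $|\cM^{\mu^n,\phi}_t|\le CV$. So for $s\le t$ and every bounded continuous $\cF_s$-measurable $H$ on $\Omega$,
\[
\E^P\big[H(\cM^{\mu,\phi}_t-\cM^{\mu,\phi}_s)\big]=\lim_n\E^{P^n}\big[H(\cM^{\mu^n,\phi}_t-\cM^{\mu^n,\phi}_s)\big]=0 .
\]
Such functions $H$ form an algebra that generates $\cF_s$, and ii) follows.

In the same way, $\chi(X_0^n)\Gamma^{\mu^n}(\omega^n)\to\chi(X_0)\Gamma^\mu(\omega)$ almost surely. By (A.4), $|\Gamma^{\mu^n}|\le CV^{3/2}$, so for a cutoff $\chi$ the expectations converge by \eqref{ui}. Under (I) we have $|\Gamma^{\mu^n}|\le CV^{1+\gamma/2}$, and \eqref{ui} applies with $\chi\equiv1$.
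\end{proof}

\noindent\textbf{Step 2: Optimality}

\medskip
As in \cite{LM}, we approximate a competitor by keeping its control and its noise. The comparison below is the usual one for penalized equations; see \cite{Menaldi,Slo}.

\begin{lemma}\label{recovery}
If $\mu^n\to\mu$ in $\cP_2(\cC^d)$ and $P_1\in\Rref(\mu)$, there are $P_1^n\in\cR_n(\mu^n)$ with $P_1^n\to P_1$ weakly.
\end{lemma}

\begin{proof}
Let $(X,Q,K,B)$ realize $P_1$ as in Proposition~\ref{rep}. On the same space, solve the Lipschitz SDE
\[
\dd X^n_t=\big[\bar b(t,X^n_t,\mu^n_t,Q_t)-n(X^n_t-\pi(X^n_t))\big]\dd t+\bar\sigma(t,X^n_t,\mu^n_t,Q_t)\,\dd B_t,\qquad X^n_0=X_0,
\]
and define $K^n$ from $X^n$ by \eqref{pen}. By Remark~\ref{converse}, the law $P^n_1$ of $(X^n,Q,K^n)$ lies in $\cR_n(\mu^n)$.

Let $\Delta^n=X^n-X$. Applying \eqref{normal} to $K$ with $z=\pi(X^n_t)$ and to $K^n$ with $z=X_t$, we find
\begin{align*}
\langle\Delta^n,\dd K-\dd K^n\rangle
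&=\langle X^n-\pi(X^n),\dd K\rangle-\langle X-\pi(X^n),\dd K\rangle-\langle X^n-X,\dd K^n\rangle\\
&\le\rho(X^n)\,\dd|K| .
\end{align*}
Apply It\^o's formula to $\xi^{-2}|\Delta^n|^2$. The stochastic integral is a martingale, since $\|X\|_T$ and $\|X^n\|_T$ are square integrable. Therefore $e_n(t)=\E[\xi^{-2}|\Delta^n_t|^2]$ satisfies
\[
e_n(t)\le2\,\E\big[\|\rho(X^n)\|_T\;\xi^{-2}|K|_T\big]+C\,W_2(\mu^n,\mu)^2+C\int_0^te_n(s)\,\dd s .
\]
The first term tends to $0$ by the Cauchy--Schwarz inequality, Lemma~\ref{tight} and \eqref{mom}. By Gronwall's lemma, $\sup_te_n(t)\to0$. Subtracting the two state equations and using It\^o's isometry, we also get $\E[\xi^{-2}|K^n_t-K_t|^2]\to0$.

Thus $(X^n_t,K^n_t)\to(X_t,K_t)$ in probability for every $t$, while $Q$ is unchanged. So $P_1$ is the only possible limit point of $(P_1^n)$, and this sequence is tight by Lemma~\ref{tight}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
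Let $P^n$ be solutions of the penalized games, which exist by Theorem~\ref{lacker}. Lemma~\ref{moments} gives $\sup_n[\mu^n]<\infty$, so $(P^n)$ is tight by Lemma~\ref{tight}. Let $P^n\to P$ along a subsequence. Then $\mu^n\to\mu=P\circ X^{-1}$ weakly. Since $\|X\|_T^2\le V$ is uniformly integrable, the convergence holds in $\cP_2(\cC^d)$, which is 1). Lemma~\ref{closed} gives $P\in\Rref(\mu)$ and 2), and $P\in\cP_2(\Omega)$ by Remark~\ref{converse}.

Fix $P_1\in\Rref(\mu)$ and a cutoff $\chi$, and take $P_1^n$ from Lemma~\ref{recovery}. Define
\[
\dd\tilde P^n=\chi(X_0)\,\dd P^n_1+\big(1-\chi(X_0)\big)\,\dd P^n .
\]
Both $P^n_1$ and $P^n$ have initial law $\lambda$, and the weights are bounded and $\cF_0$-measurable. Hence $\tilde P^n$ is a probability measure satisfying i)--iii), that is, $\tilde P^n\in\cR_n(\mu^n)$. By optimality of $P^n$,
\[
0\le J^n(\mu^n,\tilde P^n)-J^n(\mu^n,P^n)=J_\chi(\mu^n,P^n_1)-J_\chi(\mu^n,P^n).
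\]
Lemma~\ref{closed}, applied to both sequences, yields $J_\chi(\mu,P)\le J_\chi(\mu,P_1)$. Taking $\chi=\chi_R$ and the lower limit as $R\to\infty$, we conclude that $J(\mu,P)\le J(\mu,P_1)$.
\end{proof}

\section{Necessity of Subsequences and of the Moment Condition}\label{sec4}

This section is not used in the proof. It shows that the differences between Theorem~\ref{main} and the wording of \cite[Theorem 2.2]{LM} are needed. All three examples have $T=1$ and satisfy Assumption~(A).

\begin{example}[The limit cannot be prescribed, and subsequences are needed]\label{ex1}
Take $D=(-\infty,1)$, $\lambda=\delta_1$, $U=[-1,1]$, $b=u$, $\sigma=g=h=0$ and $f=-(x-1)^+$. Since $f=0$ on $\bar D$, every admissible law solves the reflected game. One such law has $u\equiv-1$ and $X_t=1-t$. In the penalized game, comparison of ODEs gives $X_t\le1+(1-e^{-nt})/n$, with equality for $u\equiv1$. Every optimal state is therefore equal to this bound. So $\mu^n$ converges to the Dirac mass at the constant path $1$, and no sequence of penalized solutions has the solution $X_t=1-t$ as a limit point.

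If instead $f=0$, every admissible law solves the penalized game. Alternating between $u\equiv0$ and $u\equiv-1$ then gives a sequence $(\mu^n)$ that does not converge.
\end{example}

In the next two examples, $U$ is a single point and
\[
D=\R\times(-1,1),\qquad b=0,\qquad f=g=0,\qquad\sigma(x)=(0,x_1)^\top,\qquad X_0=(A,0).
\]
Then $X_t=(A,Z_t)$, and the martingale part of $Z$ is $|A|B$, for a real Brownian motion $B$ independent of $A$. Let $p$ be the projection of $\R$ onto $[-1,1]$.

\begin{example}[The exponent $2+\gamma$ in (I) is sharp]\label{ex2}
Let $0<\gamma\le1$ and $2<q'<\beta<2+\gamma$. Suppose that $\mathbb P(A\ge a)=a^{-\beta}$ for $a\ge1$, so that $\lambda\in\cP_{q'}(\bar D)$. Take
\[
h(x)=\big(0,\ |x_1|^\gamma\,p(x_2-p(x_2))\big).
\]
Since $h=0$ on $\bar D$, the reflected game has $J=0$. In the penalized game, $\Gamma^{\mu^n}\ge nA^\gamma\int_0^1\mathbf 1_{\{|Z_t|\ge2\}}\dd t$. Variation of constants gives
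\[
Z_t=\int_0^tne^{-n(t-s)}p(Z_s)\,\dd s+\frac{A}{\sqrt n}\,G_t,\qquad G_t=\sqrt n\int_0^te^{-n(t-s)}\,\dd B_s .
\]
The first integral lies in $[-1,1]$, so $|Z_t|\ge2$ on $\{A\ge\sqrt n,\ |G_t|\ge3\}$. For $t\ge1/2$, the centered Gaussian variable $G_t$ has variance $(1-e^{-2nt})/2\ge1/4$, and it is independent of $A$. Hence, for some $c>0$,
\[
J^n(\mu^n,P^n)\ge c\,n^{1+\gamma/2}\,\mathbb P(A\ge\sqrt n)=c\,n^{(2+\gamma-\beta)/2}\longrightarrow\infty .
\]
With $\gamma=1$, this shows that for each $q'\in(2,3)$, Assumption (A) alone does not give convergence of the untruncated costs to $J(\mu,P)$, even along a subsequence.
\end{example}

\begin{example}[The expected boundary cost may not exist]\label{ex3}
Let $2<q'<3$, let $A$ be symmetric with $\E|A|^{q'}<\infty=\E|A|^3$, and take $h(x)=(0,x_1p(x_2))$. Under any $P\in\Rref(\mu)$ we have $\Gamma^\mu=A|K|_1$. It\^o's formula gives $\E[Z_1^2+2|K|_1\mid A]=A^2$, so $\E[\,|K|_1\mid A]\ge(A^2-1)/2$. Both the positive and the negative part of $\Gamma^\mu$ therefore have infinite expectation.
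\end{example}

\end{document}
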